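# Ranking Supermartingales from Terminating Linear-Constraint Loops under Uniformly Integrable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many termination arguments are conjunctions of non-strict linear inequalities between the current and next values of some real-valued measures. Such a rule has a canonical probabilistic extension, in which next values are replaced by their expectations. The extension is unsound in general when the measures can be negative. We prove that, under conditionally uniformly integrable noise, it is sound for almost-sure termination exactly when the rule, read as a loop, terminates over the reals. No further lower bound on the measures is needed.

The proof rests on a deterministic theorem: a terminating linear-constraint loop still terminates under every additive perturbation whose averages tend to zero. Under fourth-moment and variance bounds, we also cover loops that terminate only after an arbitrarily small bias is added, such as the symmetric random walk. Rules can be combined lexicographically, provided that inner steps respect the outer rules in the worst case. Counterexamples show that the theorem fails for disjunctions, for strict inequalities, and for fair coin flips with unbounded effect.

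## 1 Introduction

**Background 1: Linear-constraint loops as termination rules.** A *linear-constraint loop* is a triple $Q=(A,B,c)$ with $A,B\in\mathbb R^{m\times d}$ and $c\in\mathbb R^m$. It allows a step from $x$ to $x'$ when
$$Ax+Bx'+c\ge 0,$$
and it *terminates* if it has no infinite run in $\mathbb R^d$. Such loops are a basic model in termination analysis [3]. Their termination was recently shown to be decidable for rational coefficients [20].

A terminating loop is also a proof rule. If a map $\eta$ from program states to $\mathbb R^d$ sends every program step to a step of $Q$, then the program terminates. Two familiar cases are
$$Q_{\rm RF}:\ x\ge0,\ x'\le x-1,\qquad\qquad Q_2:\ u\ge0,\ u'\le u+v,\ v'\le v-1 .$$
The first gives ranking functions. The second is the simplest multiphase argument [2, 12]. Its component $v$ has no lower bound, and the argument works because $v$ becomes negative.

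**Background 2: Negative values in ranking supermartingales.** The *canonical extension* of a rule requires the pair formed by $\eta$ and the expected next value of $\eta$ to be a step of $Q$. For non-negative $\eta$, the extension of $Q_{\rm RF}$ is the *ranking supermartingale* (RSM), which proves *almost-sure termination* (AST). Once negative values are allowed, a rare and very negative outcome can pay for the expected decrease, and soundness is lost [6, 7].

Takisaka, Zhang, Wang and Liu [17] call this "ill" exploitation, and ask for a systematic account of when it occurs. They also ask that a probabilistic rule *instantiate* its non-probabilistic ancestor, that is, demand nothing extra of non-probabilistic programs. Their lazy lexicographic RSM (LexRSM) does so for lexicographic ranking functions with single-component non-negativity (SC-LexRFs) [5].

**Problem: Extending all linear rules at once.** The results above treat one rule at a time. Each of them uses a scalar that is bounded below whenever it is required to decrease. A general terminating loop comes with no such scalar.

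> *KEY PROBLEM: Determine the linear-constraint loops whose canonical extension is sound, assuming only uniform integrability of the noise and adding no non-negativity condition.*

Here the *noise* is the deviation of the next value from its conditional expectation.

**Contributions.** The answer is that these are precisely the terminating loops (Cor. 5.6). We obtain it in three steps.

- First, we attach to each pair $(A,B)$ finitely many *drift weights*. They determine for which $c$ the loop terminates, and they constrain runs in which $c$ varies subexponentially with time (Thm. 4.1). It follows that termination persists under every perturbation of $c$ whose averages tend to zero (Cor. 4.2). For these rules, negative values can therefore cause trouble only on runs where the noise violates the law of large numbers.

- Second, we prove that a terminating loop stays almost surely terminating under adaptive, mean-zero, conditionally uniformly integrable noise (Thm. 5.2). Suppose in addition that the noise has bounded conditional fourth moments and non-degenerate variance on a subspace. Then it suffices that the loop terminate after arbitrarily small biases in that subspace.

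- Third, we introduce *polyhedral LexRSMs* and prove them sound (Thm. 5.5). Each component may use any loop as above, subject to the same noise assumptions, and inner steps must respect outer components in the worst case. The program and the measures need not be linear. The notion instantiates SC-LexRFs, and by [20] one can decide whether a rational loop may serve as a component (Thm. 6.1).

## 2 Key Observations with Examples

**Termination in the mean does not yield an RSM.** One might hope to find a ranking function for the mean loop and turn it into an RSM. This is impossible in general.

*Example 2.1.* Consider the following program, where the assignment is simultaneous.

```
while p ≥ 0 and q ≥ 0 and q ≥ r − 1 do
  (p, q, r) := (4(p − q), 4q + ndet[0,1], r + Bernoulli(1/2))
```

The mean loop, with $r'=r+1/2$, terminates. Indeed, on an infinite run $r\to\infty$, so $q$ becomes positive. From then on $p/q$ is non-negative and drops by at least $1$ in each step, which is impossible. By Thm. 5.2, the program is AST.

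Now start at $(1,0,0)$, and let $M$ be the first time at which $r=1$. The scheduler keeps $q=0$ until time $M$, then sets $q=1$, and afterwards only multiplies $q$ by $4$. The guard $q\ge r-1$ always holds, and $p/q$ counts down from $4^{M+1}$ in unit steps. Since $\mathbb P(M=k)=2^{-k}$, the expected runtime is infinite. A non-negative RSM would bound the expected runtime, so none exists, whatever its shape.

**Discounting reveals a one-dimensional drift.** We instead multiply the constraints at time $t$ by $z^t$, sum over $t$, and combine the rows so that the state cancels. For $Q_{\rm RF}$ with perturbed update $x_{t+1}\le x_t-1+e_t$, this gives
$$x_0+z\sum_t(e_t-1)z^t\ge0 .$$
If the averages of $e_t$ vanish, the inequality fails as $z\uparrow1$.

In general the sums diverge, because runs can grow exponentially, as $p$ does in Example 2.1. The key observation (Lemma 4.5) is that rows with exponentially growing slack can be satisfied at no cost to the other rows, even without a perturbation. We may therefore set those rows aside and discount the remaining ones.

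**Where the theorem stops.** Each of the next three examples drops one hypothesis.

*Example 2.2 (disjunction).* This is a variant of the counterexamples in [7, 10]. The program has two transitions and stops when neither is enabled:
$$x\ge0:\ (x,k,n):=(x-1,\,n,\,4n),\qquad x\le-1\wedge k\ge1:\ (x,k):=(x+\xi,\,k-1).$$
For $\xi=0$ it terminates, by the SC-LexRF $(x,k)$. Let $\xi=\pm1$ be fair, and start with $x=0$ and $n=N$. The $i$-th excursion from $-1$ fails to reach $0$ within its budget $4^iN$ with probability $O(2^{-i}N^{-1/2})$. For large $N$ these probabilities sum to less than $1$, so the program is not AST.

*Example 2.3 (a fair coin with unbounded effect).* Start the following program with $v=0$ and $b=4$.

```
while u ≥ 0 do
  u := u + v;
  if prob(1/2) then (v, b) := (v + b − 1, 4) else (v, b) := (v − b − 1, 2b)
```

The pair $(u,v)$ obeys $Q_2$ in expectation. Ignore the guard for a moment. Then $v+b$ is a random walk with fair steps $+3$ and $-1$, so $\sum_{s<t}(v_s+b_s)\sim t^2/2$ almost surely.

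Since $\mathbb P(b_s\ge4\cdot2^j)\le2^{-j}$, the moments $\mathbb E\,b_s^{2/3}$ are bounded. Hence $\sum_{s\ge1}b_ss^{-7/4}$ has a finite moment of order $2/3$, and $\sum_{s<t}b_s=O(t^{7/4})$ almost surely. Thus $u_t-u_0=\sum_{s<t}v_s\to+\infty$. For large $u_0$, the guard holds forever with positive probability.

*Example 2.4 (a strict inequality).* The rule $x\ge0\wedge x'<0$ has no infinite run. Start at $x=0$, and at step $t=2,3,\dots$ set $x:=-1$ with probability $2^{-t}$. The rule holds in expectation and the noise is bounded. Yet $x$ stays at $0$ forever with probability at least $1/2$.

## 3 Preliminaries

**Notations.** Vectors are compared entrywise, $|\cdot|$ is the Euclidean norm, and $a[j]$ is the $j$-th entry of $a$. A subscript $G$ selects the rows in a set $G$. Sequences are indexed by $\mathbb N$, and $\sigma$ is the shift $(\sigma a)_t=a_{t+1}$.

A sequence $a$ is *slow* if $|a_t|=O(\mu^t)$ for every $\mu>1$. For slow $a$ and $0<z<1$, we write $\widehat a(z)=\sum_ta_tz^t$. If $\frac1t\sum_{s<t}a_s\to0$, then $a$ is slow, and $(1-z)\widehat a(z)\to0$ as $z\uparrow1$, because Cesàro convergence implies Abel convergence.

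### 3.1 Loops and Perturbed Runs

A *run of $(A,B)$ with constants* $\mathbf c=(c_t)$ is an infinite sequence $x$ such that
$$Ax_t+Bx_{t+1}+c_t\ge0\quad\text{for all sufficiently large }t .$$
The left-hand side is the *slack* $s_t$. With $P=A+B\sigma$, we have $s=Px+\mathbf c$. The loop $(A,B,c)$ terminates exactly when there is no run with $c_t\equiv c$.

**Definition 3.1 ($W$-termination).** Let $W$ be a linear subspace of $\mathbb R^m$. The loop $(A,B,c)$ is *$W$-terminating* if, for every $\varepsilon>0$, there is $w\in W$ with $|w|<\varepsilon$ such that $(A,B,c+w)$ terminates.

A terminating loop is $W$-terminating for every $W$. For $W=\{0\}$ the two notions agree.

### 3.2 Programs and Noise

A probabilistic program, a scheduler and an initial state determine a filtration $(\mathcal F_t)$ and a stopping time $T$, the termination time. We include in $\mathcal F_t$ the scheduler's choices for step $t$. The program is AST if $T<\infty$ almost surely (a.s.) for all schedulers and initial states. A measurable map on program states gives an adapted process, so we work directly with processes.

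**Definition 3.2 ($W$-regular noise).** Let $e_t\in\mathbb R^m$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[e_t\mid\mathcal F_t]=0$. The sequence $(e_t)$ is *$W$-regular* if the following holds a.s. for all $t$.

- If $W=\{0\}$: $\ \mathbb E[\,|e_t|\mathbf 1_{|e_t|>r}\mid\mathcal F_t]\le\varphi(r)$ for all $r>0$, where $\varphi$ is a fixed function with $\varphi(r)\to0$ as $r\to\infty$. This is *conditional uniform integrability*.
- If $W\ne\{0\}$: $\ \mathbb E[\,|e_t|^4\mid\mathcal F_t]\le C$, and $\mathbb E[(y\cdot e_t)^2\mid\mathcal F_t]\ge\delta|\Pi_Wy|^2$ for all $y\in\mathbb R^m$. Here $C,\delta>0$ are constants and $\Pi_W$ is the orthogonal projection onto $W$.

The second condition implies the first, with $\varphi(r)=C/r^3$. The first holds whenever the conditional laws are chosen, however adaptively, from finitely many integrable mean-zero distributions.

We use Burkholder's inequality, Lévy's zero–one law, and the strong law of large numbers for $L^2$-bounded martingale differences; see [8].

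## 4 Drift Weights

This section is deterministic. Fix $A,B\in\mathbb R^{m\times d}$.

**Theorem 4.1 (drift weights).** There is a finite set $Y\subseteq\mathbb R^m_{\ge0}$, depending only on $A$ and $B$, with the following properties.

(a) For every $c$, the loop $(A,B,c)$ terminates if and only if $y\cdot c<0$ for some $y\in Y$.

(b) Suppose $\mathbf c$ is slow and there is a run with constants $\mathbf c$. Then there is $K$ such that, for all $y\in Y$ and all $z<1$ close enough to $1$,
$$y\cdot\widehat{\mathbf c}(z)\ \ge\ -K\bigl(1+(1-z)\,|\widehat{\mathbf c}(z)|\bigr).\tag{1}$$

**Corollary 4.2 (termination under perturbation).** Let $(A,B,c)$ terminate. Let $e$ be slow, with $(1-z_k)\widehat e(z_k)\to0$ for some sequence $z_k\uparrow1$. Then there is no run with constants $c+e_t$. In particular, there is none if $\frac1t\sum_{s<t}e_s\to0$.

*Proof.* By (a), choose $y\in Y$ with $y\cdot c<0$. For $c_t=c+e_t$ we have $(1-z_k)\widehat{\mathbf c}(z_k)\to c$. Along $z_k$, the left side of (1) tends to $-\infty$ while the right side stays bounded. ∎

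The rest of the section proves Thm. 4.1. We first show that a solvable linear recurrence has a solution growing no faster than its right-hand side.

**Lemma 4.3 (solutions of controlled growth).** For each real polynomial matrix $M$, there is a finite set $\Lambda_M\subseteq\mathbb R$ such that the following hold whenever $r=M(\sigma)a$ for some sequence $a$.

(i) If $r$ is slow, then $r=M(\sigma)a'$ for some slow $a'$.

(ii) If $r_t=O(\lambda^t)$, where $\lambda>1$ and $\lambda\notin\Lambda_M$, then $r=M(\sigma)a'$ for some $a'$ with $a'_t=O(\lambda^t)$.

*Proof.* Write $M=UDV$ in Smith normal form, where $U$ and $V$ have polynomial inverses and $D$ is rectangular diagonal. Let $\Lambda_M$ consist of the moduli of the complex roots of the nonzero entries of $D$.

Polynomials in $\sigma$ preserve both growth classes. It therefore suffices to solve $D(\sigma)v=U^{-1}(\sigma)r$ within the class and put $a'=V^{-1}(\sigma)v$. This system has the solution $V(\sigma)a$, so its zero rows have zero right-hand side. Set the unconstrained entries of $v$ to zero. Each remaining row is a scalar equation.

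Factoring over $\mathbb C$ reduces each scalar equation to successive equations $(\sigma-\alpha)v=g$, with $g$ in the class. Such an equation is solved by
$$v_t=\sum_{u<t}\alpha^{t-1-u}g_u\qquad\text{or}\qquad v_t=-\sum_{u\ge t}\alpha^{t-1-u}g_u .$$
Use the first formula if $|\alpha|\le1$ in case (i), or if $|\alpha|<\lambda$ in case (ii). Otherwise use the second. Comparison with a geometric series shows that $v$ is well defined and lies in the class. Finally, take real parts. ∎

**Definition 4.4 (free rows).** A set $F$ of rows is *free* if there are $\lambda>1$ and a sequence $h$ in $\mathbb R^d$ such that
$$\lambda^{-t}(Ph)_t[j]\to+\infty\quad(j\in F),\qquad\qquad(Ph)_t[j]=0\ \text{ for all }t\quad(j\notin F).$$

The empty set is free. A union of two free sets is free: add the witnesses and take the smaller $\lambda$. Hence there is a largest free set $F^*$. Let $G$ be its complement.

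**Lemma 4.5 (fast rows are free).** Let $\mathbf c$ be slow, and suppose $s=Px+\mathbf c$ is non-negative at all times. Then $s_G$ is slow.

*Proof.* Let $F$ be the set of rows in which $s$ is not slow, and let $H$ be its complement. We show that $F$ is free, which gives $G\subseteq H$.

For each $j\in F$, the non-negative sequence $\mu^{-t}s_t[j]$ is unbounded for some $\mu>1$. So we can choose $\lambda>1$ outside $\Lambda_{P_H}$ such that $\sum_t\lambda^{-t}s_t[j]=\infty$ for all $j\in F$.

Define $a_0=0$ and $a_{t+1}=\lambda a_t+x_t$. Then $(\sigma-\lambda)Pa=Px=s-\mathbf c$, and therefore
$$\lambda^{-t}(Pa)_t=(Pa)_0+\sum_{u<t}\lambda^{-u-1}(s_u-c_u).$$
The right side converges in the rows of $H$ and tends to $+\infty$ in the rows of $F$.

In particular, $(P_Ha)_t=O(\lambda^t)$. By Lemma 4.3(ii), there is $a'$ with $a'_t=O(\lambda^t)$ and $P_Ha'=P_Ha$. Put $h=a-a'$. Then $P_Hh=0$. Since $\lambda^{-t}(Pa')_t$ is bounded, we also have $\lambda^{-t}(Ph)_t[j]\to+\infty$ for $j\in F$. ∎

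We now define the weights. Order the field $\mathbb K=\mathbb R(z)$ of rational functions by their sign for $z<1$ close to $1$. Two facts about linear inequalities hold over every ordered field, by Fourier–Motzkin elimination:

- The cone $\{y\ge0:y^{\top}M=0\}$ is finitely generated.
- (Farkas) The system $MX+b\ge0$ is solvable if and only if $y\cdot b\ge0$ for all $y$ in that cone.

**Definition 4.6 (drift weights).** Let $y^1(z),\dots,y^N(z)$, with $N\ge0$, be nonzero generators of the cone
$$\{\,y\in\mathbb K^m:\ y\ge0,\quad y[j]=0\text{ for }j\in F^*,\quad y^{\top}(zA+B)=0\,\},$$
scaled so that the entries of each sum to $1$. These entries lie between $0$ and $1$, so they have no pole at $z=1$. We put $Y=\{y^1(1),\dots,y^N(1)\}$.

Since the $y^i$ are rational and regular at $1$,
$$y^i(z)-y^i(1)=O(1-z).\tag{2}$$

*Proof of Thm. 4.1(b).* Changing finitely many $c_t$ changes $\widehat{\mathbf c}$ by a bounded function, which only affects $K$. So we may assume that the slack $s$ of the given run $x$ is non-negative at all times.

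By Lemma 4.5, $P_Gx=s_G-\mathbf c_G$ is slow. By Lemma 4.3(i), there is a slow sequence $a$ with $P_Ga=P_Gx$. Multiply the identity $s_G=P_Ga+\mathbf c_G$ at time $t$ by $z^t$ and sum over $t$:
$$0\ \le\ \widehat{s_G}(z)=\tfrac1z\bigl((zA+B)\,\widehat a(z)-Ba_0\bigr)_G+\widehat{\mathbf c}(z)_G .$$
For $z$ close to $1$, the real vector $y^i(z)$ is non-negative, is supported on $G$, and annihilates $zA+B$. Pairing it with this inequality gives
$$y^i(z)\cdot\widehat{\mathbf c}(z)\ \ge\ \tfrac1z\,y^i(z)\cdot Ba_0 .$$
The right side is bounded as $z\uparrow1$. Together with (2), this gives (1). ∎

*Proof of Thm. 4.1(a).* Suppose the loop has an infinite run. Applying (b) with $\widehat{\mathbf c}(z)=c/(1-z)$ shows that $y\cdot c/(1-z)$ is bounded below as $z\uparrow1$. Hence $y\cdot c\ge0$ for all $y\in Y$.

Conversely, suppose $y\cdot c\ge0$ for all $y\in Y$. By (2), there is a real $K$ such that $y^i(z)\cdot c/(1-z)+K\ge0$ in $\mathbb K$ for all $i$. The entries of each $y^i$ sum to $1$. Farkas' lemma over $\mathbb K$ therefore gives $X\in\mathbb K^d$ with
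$$\Bigl((zA+B)X(z)+\frac c{1-z}\Bigr)[j]\ \ge\ -K\qquad(j\in G).\tag{3}$$

Expand $X(z)=\sum_{k=1}^{D}X_k(1-z)^{-k}+O(1)$ at $z=1$, and define
$$p_t=\sum_{k=1}^D\binom{t+k-1}{k-1}X_k .$$
Then $p_t$ is a polynomial in $t$, and $\widehat p(z)=X(z)+O(1)$. The slack $q_t=Ap_t+Bp_{t+1}+c$ is also a polynomial in $t$, and
$$z\,\widehat q(z)=(zA+B)\,\widehat p(z)-Bp_0+\frac{zc}{1-z}=(zA+B)X(z)+\frac c{1-z}+O(1).$$

By (3), $\widehat q(z)[j]$ is bounded below as $z\uparrow1$ for each $j\in G$. If the polynomial $q_t[j]$ had a negative leading coefficient, then $\widehat q(z)[j]$ would tend to $-\infty$. So $q_t[j]\ge0$ for all $j\in G$ and all large $t$.

Let $h$ witness that $F^*$ is free, and consider $p+h$. Its slack equals $q$ in the rows of $G$. In the rows of $F^*$, the term $Ph$ grows at least exponentially and dominates the polynomial $q$. Thus a suffix of $p+h$ is an infinite run. ∎

## 5 Polyhedral LexRSM and Its Soundness

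We first record how discounted sums of noise behave.

**Lemma 5.1 (discounted noise).** Let $(e_t)$ be $W$-regular.

(a) Almost surely, $e$ is slow and $(1-z_k)\widehat e(z_k)\to0$ along some sequence $z_k\uparrow1$.

(b) Let $\Pi_Wy\ne0$. Almost surely, $(1-z)\widehat e(z)\to0$ and $\liminf y\cdot\widehat e(z)=-\infty$ as $z\uparrow1$.

*Proof.* (a) The expectations $\mathbb E|e_t|$ are bounded. So $\sum_{t\ge1}|e_t|/t^2<\infty$ a.s., and $e$ is slow.

Fix $r$ and put $e'_t=e_t\mathbf 1_{|e_t|\le r}-\mathbb E[e_t\mathbf 1_{|e_t|\le r}\mid\mathcal F_t]$. The $e'_t$ are orthogonal, $\mathbb E|e'_t|^2\le r^2$, and $\mathbb E|e_t-e'_t|\le2\varphi(r)$. Hence
$$\mathbb E\,|(1-z)\widehat e(z)|\le r\sqrt{1-z}+2\varphi(r).$$
Letting $z\uparrow1$ and then $r\to\infty$ gives convergence to $0$ in $L^1$. This implies a.s. convergence along a subsequence.

(b) Here $W\ne\{0\}$, so the $e_t$ are $L^2$-bounded martingale differences. Their averages tend to $0$ a.s., which gives the first claim.

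For the second, fix $n$ and condition on an event $H\in\mathcal F_n$ of positive probability. Put
$$Z=\sum_{t\ge n}(y\cdot e_t)z^t,\qquad v=\sum_{t\ge n}z^{2t}.$$
The positive constants $C_1,C_2,C_3,\gamma$ below do not depend on $n$, $H$ or $z$. We have $\mathbb EZ=0$, and orthogonality gives $\mathbb EZ^2\ge C_1v$. The inequalities of Burkholder and Minkowski give $\mathbb EZ^4\le C_2v^2$. By Hölder's inequality, the negative part of $Z$ satisfies
$$\mathbb EZ^-=\tfrac12\mathbb E|Z|\ \ge\ \tfrac12(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ \ge\ C_3\sqrt v .$$
Also $\mathbb E(Z^-)^2\le\sqrt{C_2}\,v$. The Paley–Zygmund inequality now gives $Z\le-C_3\sqrt v/2$ with probability at least $\gamma$.

Let $z\uparrow1$ along a sequence. Then $v\to\infty$, while the first $n$ terms of $y\cdot\widehat e(z)$ stay bounded. By the reverse Fatou lemma, the event $L=\{\liminf_{z\uparrow1} y\cdot\widehat e(z)=-\infty\}$ satisfies $\mathbb P(L\mid H)\ge\gamma$. Thus $\mathbb P(L\mid\mathcal F_n)\ge\gamma$ a.s. for every $n$. Lévy's zero–one law gives $\mathbb P(L)=1$. ∎

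**Theorem 5.2 (termination in the mean implies AST).** Let $(A,B,c)$ be $W$-terminating, and let $(e_t)$ be $W$-regular. Then almost surely there is no run of $(A,B)$ with constants $c+e_t$.

*Proof.* If the loop terminates, apply Lemma 5.1(a) and Cor. 4.2.

Otherwise, $y\cdot c\ge0$ for all $y\in Y$. By $W$-termination, Thm. 4.1(a) and the finiteness of $Y$, there are $y\in Y$ and $w_k\to0$ in $W$ with $y\cdot(c+w_k)<0$ for all $k$. It follows that $y\cdot c=0$ and $\Pi_Wy\ne0$.

For $c_t=c+e_t$, the left side of (1) is then $y\cdot\widehat e(z)$. By Lemma 5.1, almost surely $\mathbf c$ is slow, this left side has $\liminf$ equal to $-\infty$, and the right side of (1) stays bounded. So no run exists, by Thm. 4.1(b). ∎

The conclusion excludes all runs at once. It therefore holds even if the initial state and the nondeterministic choices of the loop may depend on future noise.

We now turn to general programs. A *level map* is an adapted sequence $\mathsf{Lv}_t\in\{0,\dots,n\}$ with $\mathsf{Lv}_t=0$ exactly when $t\ge T$.

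**Definition 5.3 (polyhedral LexRSM).** For $k=1,\dots,n$, let $Q_k=(A_k,B_k,c^k)$ be a $W_k$-terminating loop over $\mathbb R^{d_k}$. A *polyhedral LexRSM* for $T$ with these rules consists of adapted processes $X^k_t\in\mathbb R^{d_k}$ and a level map. The following must hold a.s. for all $t$ and $k$.

1. *(Ranking.)* On $\{\mathsf{Lv}_t=k\}$, the conditional expectation $\mathbb E[B_kX^k_{t+1}\mid\mathcal F_t]$ exists and is finite, and
$$A_kX^k_t+\mathbb E[B_kX^k_{t+1}\mid\mathcal F_t]+c^k\ge0 .$$
2. *(Worst-case leftward condition.)* On $\{\mathsf{Lv}_t>k\}$, we have $B_kX^k_{t+1}\ge B_kX^k_t$.
3. *(Regular noise.)* On $\{\mathsf{Lv}_t=k\}$, the vector $e^k_t=\mathbb E[B_kX^k_{t+1}\mid\mathcal F_t]-B_kX^k_{t+1}$ satisfies the bounds of Def. 3.2 for $W_k$, uniformly in $t$.

**Proposition 5.4 (polyhedral LexRSM instantiates SC-LexRF).** Every SC-LexRF of a non-probabilistic program yields a polyhedral LexRSM, with $Q_k=Q_{\rm RF}$ and $W_k=\{0\}$ for all $k$.

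*Proof.* The noise is zero, so Condition 3 holds. Condition 1 says that the ranking component is non-negative and drops by at least $1$. Condition 2 says that the components to its left do not increase. These are the defining conditions of an SC-LexRF. ∎

**Theorem 5.5 (soundness of polyhedral LexRSM).** If $T$ has a polyhedral LexRSM, then $T<\infty$ almost surely.

*Proof.* If $T=\infty$, there is a least level that occurs infinitely often. Fix $k\ge1$, and let $\Omega_k$ be the event that this level is $k$. It suffices to show that $\mathbb P(\Omega_k)=0$.

Let $\theta_0,\theta_1,\dots$ be the successive times at which the level is $k$, with $\theta_i=\infty$ when there are too few. These are stopping times. Enlarge the probability space by standard Gaussian vectors $g_i$, independent of each other and of the original space. Put $e_i=e^k_{\theta_i}$ if $\theta_i<\infty$, and $e_i=g_i$ otherwise.

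Let $\mathcal G_i$ be generated by $\mathcal F_{\theta_i}$ and $g_0,\dots,g_{i-1}$. Since $\theta_i+1\le\theta_{i+1}$, the vector $e_i$ is $\mathcal G_{i+1}$-measurable. On $\{\theta_i=t\}$, its conditional law given $\mathcal G_i$ is that of $e^k_t$ given $\mathcal F_t$. On $\{\theta_i=\infty\}$, it is standard Gaussian. So $(e_i)$ is $W_k$-regular for $(\mathcal G_i)$.

Put $x_i=X^k_{\theta_i}$ on $\Omega_k$. For all large $i$, every time strictly between $\theta_i$ and $\theta_{i+1}$ has level greater than $k$. Condition 2 then gives $B_kx_{i+1}\ge B_kX^k_{\theta_i+1}$. By Condition 1,
$$A_kx_i+B_kx_{i+1}+c^k+e_i\ \ge\ A_kx_i+B_kX^k_{\theta_i+1}+c^k+e_i\ \ge\ 0 .$$
Thus on $\Omega_k$ there is a run with constants $c^k+e_i$. By Thm. 5.2, $\mathbb P(\Omega_k)=0$. ∎

This settles the key problem.

**Corollary 5.6 (sound canonical extensions).** For a linear-constraint loop $Q$, the following are equivalent.

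(i) $Q$ terminates over the reals.

(ii) The canonical extension of $Q$ is sound under conditionally uniformly integrable noise. That is, Conditions 1 and 3 of Def. 5.3, with $n=1$, $Q_1=Q$ and $W_1=\{0\}$, always imply $T<\infty$ a.s.

*Proof.* Thm. 5.5 shows that (i) implies (ii). Conversely, an infinite run of $Q$ is a noise-free process that satisfies both conditions with $T=\infty$. ∎

*Example 5.7 (zero drift).* Take the motivating program of [17, Fig. 2], and replace its positive increments by independent fair steps $\xi=\pm1$:

```
while x < 5 do
  if y < 10 then y := y + ξ else x := x + ξ
```

Count each iteration as one step. Give the else-branch level $1$ and the then-branch level $2$. Use the components $5-x$ and $10-y$, each with the rule $u\ge0\wedge u'\le u$, and let $W$ be the coordinate line of the second row. This rule is $W$-terminating, because any negative bias makes it terminate. Hence the program is AST.

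Likewise, the rule $u\ge0\wedge u'\le u+v\wedge v'\le v$, with $W$ the coordinate line of the last row, handles the integrated symmetric random walk.

## 6 Automated Verification

We use the main theorem of [20]: given rational $A,B,c$, it is decidable whether $(A,B,c)$ terminates over the reals. Nothing in §4 or §5 depends on it.

**Theorem 6.1 (recognizing usable rules).** Given a rational loop $Q$ and a rational basis of $W$, it is decidable whether $Q$ is $W$-terminating. In particular, property (ii) of Cor. 5.6 is decidable for rational $Q$.

*Proof.* Let $Q=(A,B,c)$, and let $\mathcal N$ be the set of $c'$ for which $(A,B,c')$ has an infinite run. It is a convex cone. The loop $Q$ fails to be $W$-terminating exactly when $\mathcal N$ contains a neighbourhood of $c$ in $c+W$.

Let $w$ range over the basis vectors of $W$ and their negatives. By convexity, such a neighbourhood exists exactly when $c\in\mathcal N$ and, for each $w$, we have $c+w/\kappa\in\mathcal N$ for some $\kappa\ge1$. The latter condition says that the rational loop
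$$Ax+Bx'+\kappa c+w\ge0,\qquad\kappa\ge1,\qquad\kappa'=\kappa$$
in the variables $(x,\kappa)$ has an infinite run. So $1+2\dim W$ calls to the algorithm of [20] suffice. ∎

**Linear programs and linear measures.** In the linear setting of [17], with all $W_k=\{0\}$, Condition 3 is easy to check.

- A non-probabilistic step has zero noise.
- At a sampling step, the noise is a fixed vector times the centered sample. It suffices that the sampling distributions be integrable.
- At a probabilistic branch, it suffices that the values of $B_kX^k$ at the two successors differ by a bounded amount. Example 2.3 shows that some restriction is needed here.

Once the rules and levels are fixed, Conditions 1 and 2 are linear in the coefficients of the measures. They therefore fit the usual template-based synthesis via Farkas' lemma. We have not implemented this.

## 7 Related Work

LexRSMs were introduced in [1], and their non-negativity condition was weakened in [6] and [17]. The closest work is [17], from which we take the question about negative values and the notion of instantiation. For $Q_{\rm RF}$, our Condition 2 is the worst-case option of its multiple-choice leftward condition. The follow-up [16] extends lazy certificates to polynomial templates and $\omega$-regular properties.

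In those works, each component is a scalar with a lower bound at its ranking steps. We allow any terminating loop as a component. For linear measures, we need only integrable sampling distributions, where [17] needs well-behaved ones. Our rule does not subsume lazy LexRSMs: they permit outer components to be non-increasing only in expectation, and they permit coin flips with unbounded effect.

Descent supermartingales [10] replace non-negativity by concentration, for one scalar with bounded differences. The method of [15] treats conditions that hold only eventually, for a class of polynomial loops. The rules of [9, 14] handle zero drift with a single non-negative function.

On the non-probabilistic side, affine loops are treated in [18], multiphase arguments in [2, 12], and exponential-polynomial witnesses of non-termination in [13]. Decidability for unperturbed loops is due to [20], and we claim no priority for the shape of the run built in the proof of Thm. 4.1(a). To our knowledge, the constraint on perturbed runs in Thm. 4.1(b) and its probabilistic consequences are new.

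Two of our tools are classical. The use of the Smith form on sequence spaces comes from behavioural systems theory [19]. Linear programming over rational functions of a discount factor goes back to [4, 11].

## 8 Conclusion

For conjunctions of non-strict linear inequalities and conditionally uniformly integrable noise, termination over the reals is exactly the condition for the canonical probabilistic extension to be sound. The reason is that every linear-constraint loop is governed by finitely many one-dimensional drifts.

Two problems remain open. One is to characterize AST of a loop under a single given noise distribution, for which $W$-termination is only a sufficient condition. The other is to find a lazy version of Condition 2 that permits inner noise for general polyhedral components.
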